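# A Lagrangian Deflation Method with Optimal Dimension Dependence for Nonlinear Equations under Hölderian Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $n$ equations in $n$ unknowns under a local error bound of any order $p\ge 2$. The Jacobian may have any rank, and the solutions need not be isolated. Suppose that the Hölder smoothness of the system exceeds $p$. We prove that $\lfloor p\rfloor-1$ generic deflation steps, each taking the gradient of a Lagrangian, turn an isolated solution into a nonsingular one, whatever the dimension and multiplicity. Nonisolated solutions are treated by passing to a nearby solution and fixing some coordinates. For fixed $p$ and smoothness, we then show that the best asymptotic efficiency of deterministic methods in exact arithmetic is $\Theta(\ln n/n^2)$ with function values and $\Theta(\ln n/n)$ with Jacobians. Thus $p$ can affect only the constant factor. If the smoothness does not exceed $p$, no deterministic method converges superlinearly on the whole class.

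**Index Terms—** nonlinear equations, local error bound, Hölderian continuity, deflation, Jacobian-free method, optimal efficiency

## I. Introduction

This paper concerns the cost of solving a possibly singular system

$$F(x)=0, \tag{1}$$

where $F:\Omega\to\mathbb R^n$ and $\Omega$ is the open unit ball of $\mathbb R^n$. We write $J$ for the Jacobian, $X^*$ for the solution set and $\|\cdot\|$ for the 2-norm. For an integer $r\ge1$ and $\upsilon\in(0,1]$, we say that $F$ has *smoothness* $s=r+\upsilon$ if $F\in C^{r,\upsilon}$, that is, if its derivatives of order $r$ are locally Hölderian of order $\upsilon$. The value $s=\infty$ stands for $C^\infty$.

At a nonsingular solution, superlinear convergence is achieved by Newton's method, quasi-Newton methods [5] and finite-difference methods [3], [16]. Yamashita and Fukushima [18] showed that the Levenberg-Marquardt method needs only a local error bound. Fu [10] used that condition, with a Hölderian Jacobian, to obtain the order $1+\upsilon$ for the BFGS trust region method of [19]. That result assumes that the BFGS matrices approximate $J(x_k)$ within $O(\operatorname{dist}(x_k,X^*))$. It leaves two questions. How far can nonsingularity be weakened? And how many evaluations does superlinear convergence cost when no accuracy of the model is assumed?

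**Definition 1.1:** $F$ satisfies a *local error bound of order* $p\ge1$ at $x^*\in X^*$ if, for some $c_0>0$ and all $x$ near $x^*$,

$$c_0\operatorname{dist}(x,X^*)^p\le\|F(x)\|. \tag{2}$$

The condition in [10], [18] is $p=1$. The map $(x_1-x_2^2,\ x_1x_2)$ satisfies (2) at the origin with $p=3$ and with no smaller order. By the Łojasiewicz inequality [14], every real analytic system satisfies (2) at each solution for some $p$.

The superlinear convergence results for Levenberg-Marquardt and regularized Newton methods in [1], [12], [17] require $p<2$. For more singular problems there are tensor methods, analysed in [9] for rank deficiency one, and deflation methods. A classical deflation step roughly doubles the number of unknowns. At an isolated complex solution, the number of steps is bounded by the multiplicity [13] and by the depth [7]; nonisolated solutions are treated in [11]. Both bounds can grow with $n$ when $p$ is fixed. Alternatively, one can build a Taylor model of degree $\lfloor p\rfloor$, which takes on the order of $n^{\lfloor p\rfloor}$ function values. We show that neither kind of growth is necessary.

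We measure cost by the Ostrowski efficiency, as in [3]. An *evaluation* returns $F(x)$ if $d=0$, and both $F(x)$ and $J(x)$ if $d=1$. A *method* is any deterministic rule that selects the next evaluation point $x_k\in\Omega$ from the previous answers. A method that stops is regarded as repeating its last point. Put

$$\varepsilon_k=\min_{i\le k}\operatorname{dist}(x_i,X^*),\qquad \operatorname{eff}=\liminf_{k\to\infty}\frac1k\ln\ln\Big(e+\frac1{\varepsilon_k}\Big).$$

Thus $\operatorname{eff}$ is the logarithm of the R-order per evaluation, and it is infinite if a solution is hit. Let $\mathcal F(n,p,s)$ be the class of maps of smoothness $s$ that satisfy (2) at some solution, and let

$$\mathcal E_d(n,p,s)=\sup_{\text{methods}}\ \inf_{F\in\mathcal F(n,p,s)}\operatorname{eff}.$$

**Theorem 1.1:** Let $p\ge2$, $q=\lfloor p\rfloor$ and $d\in\{0,1\}$.

(1) If $p<s\le\infty$, then, as $n\to\infty$ with $p$ and $s$ fixed,

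$$\big(2^{3-q-d}-o(1)\big)\frac{\ln n}{n^{2-d}}\ \le\ \mathcal E_d(n,p,s)\ \le\ 600\,\frac{\ln n}{n^{2-d}}.$$

The same bounds hold for the subclass of real analytic maps.

(2) If $1<s\le p$, then for every method there is $F\in\mathcal F(n,p,s)$ with $\varepsilon_k\ge8^{-k}$ for all $k$.

The main ingredient is Theorem 2.1, which bounds the number of deflation steps by $q-1$. We know of no earlier bound, valid for every corank, that depends only on the order of the error bound.

Several tools are borrowed. Differentiating a linear combination of the equations with unknown coefficients appears in the deflation of Cheng, Dou and Wen [6]. The new point is that one generic combination lowers the order of contact in all directions at once, which we prove by an argument of Bertini-Sard type. The reuse of one difference Jacobian for many steps is due to Shamanskii [16]. Lemma 2.3 is a Hölderian counterpart of the manifold theorems for $p=1$ in [2], [15]. Our lower bounds use perturbations that preserve all earlier answers, as in Brent, Winograd and Wolfe [4].

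Section II describes the method and proves that it converges globally. Section III gives its rate and the matching lower bounds. Section IV works out some examples, and Section V concludes.

## II. Lagrangian deflation method and its global convergence

Let $G$ map an open subset of $\mathbb R^a$ to $\mathbb R^b$. Take $c\in\mathbb R^b$ and $I\subset\{1,\dots,b\}$ with $|I|\le a$, and let $E$ be the matrix with columns $e_i$, $i\in I$. The *Lagrangian deflation* of $G$ is

$$G^+(u,\mu)=\nabla_{u,\mu}\big(\lambda^TG(u)\big)=\begin{pmatrix}G'(u)^T\lambda\\ E^TG(u)\end{pmatrix},\qquad \lambda=c+E\mu. \tag{3}$$

It is a square system in at most $2a$ unknowns, with the symmetric Jacobian

$$(G^+)'(u,\mu)=\begin{pmatrix}\nabla_u^2(\lambda^TG)&G'(u)^TE\\ E^TG'(u)&0\end{pmatrix}. \tag{4}$$

We call $I$ a *basis* at a zero $z$ of $G$ if the rows of $G'(z)$ indexed by $I$ form a basis of its row space. Then exactly one $\mu$ solves $G'(z)^T(c+E\mu)=0$. The point $z^+=(z,\mu)$ is a zero of $G^+$, called the *lift* of $z$.

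Fix an integer $q\ge2$ and $\upsilon\in(0,1]$. A *chain* is built as follows. Choose a nonempty set $S$ of coordinates, fix the values of the others, and let $G_0$ be $F$ as a function of the coordinates in $S$. Choose pairs $(I_j,c_j)$ and put

$$G_{j+1}=G_j^+\quad(0\le j\le q-2),\qquad \Psi=G_{q-1}.$$

The system $\Psi$ has at most $2^{q-1}n$ unknowns $X$. Its first $|S|$ unknowns, together with the fixed coordinates, form a point $x(X)\in\mathbb R^n$.

If $G$ is a gradient, its derivatives are symmetric, and so

$$G'(u)^T\lambda=\frac{d}{dt}G(u+t\lambda)\Big|_{t=0},\qquad \nabla_u^2(\lambda^TG)=\frac d{dt}G'(u+t\lambda)\Big|_{t=0}. \tag{5}$$

This makes every deflation after the first one cheap. For $h\in(0,1)$ put $t=h^{1/\upsilon}$, and define approximations $\tilde G_j(\cdot,h)$ and $\tilde G_j'(\cdot,h)$ recursively.

- For $j=1$, use (3) and (4). Replace those derivatives of $G_0$ that an evaluation does not supply by first and second forward differences with step $t$.
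- To pass from $j\ge1$ to $j+1$, use (3), (4) and (5). Replace $d/dt$ by a forward difference with step $t$, and replace $G_j,G_j'$ by $\tilde G_j(\cdot,th),\tilde G_j'(\cdot,th)$.

We write $\tilde\Psi,\tilde\Psi'$ for the approximations at level $q-1$.

Fix an integer $m\ge1$ and put $\kappa=1+m\upsilon/2$. A *trial* consists of a chain with rational data, a rational vector $X$ and a rational radius $\Delta>0$, subject to $\Delta^{\kappa-1}\le1/2$ and $\|x(X)\|+4\Delta<1$. There are countably many trials.

**Algorithm 2.1.**

Step 0. List all trials in any order.

Step 1. Take the next trial. If $F(x(X))=0$, stop.

Step 2. Compute $B=\tilde\Psi'(X,\Delta)$.

Step 3. Set $Y:=X$. Repeat $m$ times: $Y:=Y-B^{-1}\tilde\Psi(Y,\Delta^{m+1})$.

Step 4. If $\|Y-X\|\le2\Delta$ and $\|F(x(Y))\|\le\Delta^\kappa$, set $X:=Y$ and $\Delta:=\Delta^\kappa$, and go to Step 2. Otherwise abandon the trial and go to Step 1.

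A trial is also abandoned if $B$ is singular or if a point to be evaluated lies outside $\Omega$. Steps 2 to 4 form a *cycle*.

**Assumption 2.1** (1) $F$ satisfies (2) at some $x^*\in X^*$, with $p\ge2$ and $q=\lfloor p\rfloor$.

(2) $F\in C^{q,\upsilon}$ and $q+\upsilon>p$.

For $s>p\ge2$, every $F\in\mathcal F(n,p,s)$ satisfies this assumption with $\upsilon=\min\{1,s-q\}$.

For $G\in C^j$ with $G(z)=0$, define the *contact cone*

$$T_j(G,z)=\{\gamma'(0):\ \gamma\text{ is a polynomial curve},\ \gamma(0)=z,\ G(\gamma(t))=o(t^j)\}.$$

It depends only on the Taylor polynomial of degree $j$ of $G$, and curves of degree at most $j$ suffice. Also $T_j\subset T_1=\ker G'(z)$.

We use three standard facts about semialgebraic sets [8].

(a) Their projections are semialgebraic. In particular, $T_j(G,z)$ is semialgebraic.

(b) If such a set has empty interior, then its closure has measure zero.

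(c) If a semialgebraic subset of $\mathbb R^b\times\mathbb R^l$ projects onto a set with nonempty interior in $\mathbb R^b$, then it contains the graph of a $C^1$ map defined on a nonempty open set.

**Lemma 2.1:** Let $G\in C^2$ and let $I$ be a basis at $z$. The projection $(w,\omega)\mapsto w$ maps $\ker (G^+)'(z^+)$ injectively into $\ker G'(z)$.

*Proof:* The second block row of (4) gives $E^TG'(z)w=0$, hence $G'(z)w=0$. If $w=0$, the first block row gives $G'(z)^TE\omega=0$, hence $\omega=0$. ■

**Lemma 2.2:** Let $G\in C^j$ with $j\ge2$, and let $I$ be a basis at $z$. For all $c$ outside a closed set of measure zero,

$$(w,\omega)\in T_{j-1}(G^+,z^+)\quad\Longrightarrow\quad w\in T_j(G,z). \tag{6}$$

*Proof:* Replacing $G$ by its Taylor polynomial of degree $j$ changes neither cone, so we assume that $G$ is a polynomial map. By (a), the set of $c$ for which (6) fails is semialgebraic. By (b), it suffices to show that it has empty interior.

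Suppose that it does not. By (c), there are polynomial curves $(u(t;c),\mu(t;c))$ of degree at most $j-1$, with coefficients that are $C^1$ in $c$ on an open set, such that $u(0;c)=z$, $\partial_tu(0;c)\notin T_j(G,z)$ and

$$G'(u)^T\lambda=O(t^j),\qquad E^TG(u)=O(t^j),\qquad \lambda=c+E\mu. \tag{7}$$

Here $O(t^j)$ means that the coefficients of degree less than $j$ vanish.

Put $\ell(t;c)=\lambda^TG(u)$. Then $\ell(0;c)=0$, and (7) gives

$$\partial_t\ell=(\partial_t\mu)^TE^TG(u)+\lambda^TG'(u)\,\partial_tu=O(t^j).$$

Hence $\ell=O(t^{j+1})$ for every $c$ in the open set. Differentiating with respect to $c$ in a direction $\eta\in\ker G'(z)^T$, we obtain

$$\eta^TG(u)+(\partial_\eta\mu)^TE^TG(u)+\lambda^TG'(u)\,\partial_\eta u=O(t^{j+1}).$$

We have $\partial_\eta u=O(t)$, because $u(0;c)=z$. We also have $\partial_\eta\mu=O(t)$, because the equation $G'(z)^T(c+E\mu)=0$ that determines $\mu(0;c)$ is unchanged when $c$ moves along $\eta$. So (7) yields

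$$\eta^TG(u)=O(t^{j+1})\qquad\text{for all }\eta\in\ker G'(z)^T. \tag{8}$$

Fix $c$. Since $\mathbb R^b=\ker G'(z)^T\oplus\operatorname{range}E$, relations (7) and (8) give $G(u)=t^jg+O(t^{j+1})$ with $g\perp\ker G'(z)^T$. Thus $g=G'(z)\xi$ for some $\xi$. The curve $\gamma=u-t^j\xi$ satisfies $G(\gamma)=O(t^{j+1})$. Since $j\ge2$, it has the same initial velocity as $u$. Therefore $\partial_tu(0;c)\in T_j(G,z)$, a contradiction. ■

The next lemma handles nonisolated solutions.

**Lemma 2.3:** Under Assumption 2.1, every neighbourhood of $x^*$ contains a solution $z^*$ near which $X^*$ is a $C^1$ submanifold of $\mathbb R^n$.

*Proof:* Let $U$ be an arbitrarily small open neighbourhood of $x^*$ on which (2) holds. Let $z\in X^*\cap U$ and $w\in T_q(F,z)$, with corresponding curve $\gamma$. Then $F(\gamma(t))=O(|t|^{q+\upsilon})$. Since $q+\upsilon>p$, inequality (2) gives $\operatorname{dist}(z+tw,X^*)=o(t)$ for both signs of $t$. Consequently,

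$$x-z\perp T_q(F,z)\quad\text{whenever $z\in U$ is a nearest point of $X^*$ to $x$.} \tag{9}$$

For each rational point $x$ that has a nearest point in $X^*$, select one and call it $z(x)$. Let $D$ be the countable set of selected points.

We construct a chain with $G_0=F$, nonempty relatively open sets $Y_j\subset X^*$, and continuous maps $Z_j$ from $Y_j$ to the zeros of $G_j$. Start with $Y_0=X^*\cap U$ and $Z_0(z)=z$. Given level $j\le q-2$, choose a point of $Y_j$ where the rank of $G_j'(Z_j(z))$ is largest, and a basis $I_j$ there. It remains a basis on a relatively open neighbourhood $Y_{j+1}\subset Y_j$. Since $G_j\in C^{q-j}$ and $D$ is countable, one $c_j$ can be chosen for which Lemma 2.2, with order $q-j$, applies at $Z_j(z)$ for all $z\in D\cap Y_{j+1}$. Let $Z_{j+1}(z)$ be the lift of $Z_j(z)$.

Write $Z=Z_{q-1}$. Choose $z^*\in Y_{q-1}$ where the rank of $\Psi'(Z(z))$ is largest, and a basis $I$ at $Z(z^*)$. The equations of $\Psi$ indexed by $I$ define a $C^1$ manifold $\tilde M$ near $Z(z^*)$. For solutions $z$ near $z^*$, it contains $Z(z)$ and has the tangent space $\ker\Psi'(Z(z))$ there.

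By Lemma 2.1, the projection $X\mapsto x(X)$ is injective on this tangent space. It therefore maps a neighbourhood of $Z(z^*)$ in $\tilde M$ diffeomorphically onto a $C^1$ submanifold $M\subset\mathbb R^n$. By continuity of $Z$, the manifold $M$ contains all solutions near $z^*$. Applying (6) at each level gives

$$T_zM\subset T_q(F,z)\qquad\text{for }z\in D\text{ near }z^*. \tag{10}$$

It remains to show that $M\subset X^*$ near $z^*$. Suppose that $y\in M\setminus X^*$ is sufficiently close to $z^*$. Take a rational $x$ with $\|x-y\|\le\operatorname{dist}(y,X^*)/10$, and put $z=z(x)$. Then $z$ is close to $z^*$ and $\|x-y\|\le\|y-z\|/10$. Since $M$ is $C^1$, some $w\in T_zM$ satisfies $\|y-z-w\|\le\|y-z\|/10$. By (9) and (10), $w\perp x-z$. Hence

$$\tfrac9{10}\|y-z\|\le\|x-z\|\le\|x-z-w\|\le\tfrac15\|y-z\|,$$

which is impossible because $y\ne z$. ■

**Theorem 2.1:** Let Assumption 2.1 hold.

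(1) Suppose that $x^*$ is isolated, and take $G_0=F$. At each of the $q-1$ deflation steps, let $I_j$ be any basis at the current lift of $x^*$, and let $c_j$ avoid a closed set of measure zero that depends on the preceding choices. Then the final lift $Z$ satisfies $\Psi(Z)=0$, the matrix $\Psi'(Z)$ is nonsingular, and $\Psi\in C^{1,\upsilon}$.

(2) In general, every neighbourhood of $x^*$ contains either an interior point of $X^*$, or a solution for which the conclusion of (1) holds after suitable coordinates are fixed at rational values.

*Proof:* Suppose first that $G_0$ has a zero $z$ with

$$\|G_0(u)\|\ge c\,\|u-z\|^p\quad\text{near }z,\qquad c>0. \tag{11}$$

A curve defining a nonzero element of $T_q(G_0,z)$ would give $|t|^p=O(|t|^{q+\upsilon})$. Hence $T_q(G_0,z)=\{0\}$. By Lemmas 2.1 and 2.2 and induction, $T_{q-j}(G_j,\cdot)=\{0\}$ at the $j$-th lift. For $j=q-1$ this says that $\ker\Psi'(Z)=\{0\}$. Each step loses one derivative, so $\Psi\in C^{1,\upsilon}$. In case (1), inequality (11) is just (2).

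For (2), take $z^*$ from Lemma 2.3. If the manifold has dimension $n$, then $z^*$ is an interior point. Otherwise, after reordering the coordinates, $X^*$ is locally a graph $u=\phi(v)$ with $\phi\in C^1$; the variable $v$ is absent in dimension zero. Fix a nearby rational $\bar v$ and put $G_0(u)=F(u,\bar v)$. For $u$ near $\phi(\bar v)$, a solution nearest to $(u,\bar v)$ has the form $(\phi(v),v)$. If $C$ is a local Lipschitz constant of $\phi$, then

$$\|u-\phi(\bar v)\|\le\|u-\phi(v)\|+C\|v-\bar v\|\le(1+C)\operatorname{dist}((u,\bar v),X^*).$$

So (2) implies (11) with $z=\phi(\bar v)$. ■

**Remark** Theorem 2.1 makes the classical local theory available. For example, given exact values of $\Psi$, Broyden's method converges Q-superlinearly to $Z$ from any sufficiently accurate initial point and matrix [5].

**Lemma 2.4:** For $1\le j\le q-1$, computing $\tilde G_j$ and $\tilde G_j'$ takes at most

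$$2^{j-1}\binom{n+1-d}{n}\qquad\text{and}\qquad 2^{j-1}\binom{n+2-d}{n}$$

evaluations, respectively. If $F\in C^{q,\upsilon}$, both approximations have error $O(h)$ as $h\to0$, locally uniformly.

*Proof:* Let $j=1$. For $d=0$, first differences use at most $n+1$ points, and first and second differences together use at most $\binom{n+2}2$. For $d=1$ the counts are $1$ and $n+1$. Since $G_0\in C^{2,\upsilon}$, the errors are $O(t^\upsilon)=O(h)$.

Each further level calls the preceding one twice. For $j\le q-2$ we have $G_j\in C^{2,\upsilon}$, so the differences in (5) have truncation error $O(t^\upsilon)=O(h)$. The inherited errors contribute $O(th)/t=O(h)$. ■

**Lemma 2.5:** Let $F\in C^{q,\upsilon}$, and let a chain satisfy $\Psi(Z)=0$ and $F(x(Z))=0$, with $\Psi'(Z)$ nonsingular. If $\Delta$ is small enough and $\|X-Z\|\le\Delta$, then the cycle is accepted and $\|Y-Z\|\le\Delta^\kappa$.

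*Proof:* By Lemma 2.4 and the Hölderian continuity of $\Psi'$, we have $\|B-\Psi'(Y)\|=O(\Delta^\upsilon)$ on the ball $\|Y-Z\|\le\Delta$. Thus $B^{-1}$ exists and is bounded. For some $C\ge1$, one repetition in Step 3 maps a point $Y$ of this ball to a point $Y_+$ with

$$\|Y_+-Z\|\le C\Delta^\upsilon\|Y-Z\|+C\Delta^{m+1}.$$

By induction, the error after $i\le m$ repetitions is at most $(2C\Delta^\upsilon)^i\Delta$, which does not exceed $\Delta$ when $\Delta$ is small. All evaluation points lie within $O(\Delta)$ of $x(Z)$, hence in $\Omega$. At the end, both $\|Y-Z\|$ and $\|F(x(Y))\|$ are $O(\Delta^{1+m\upsilon})=o(\Delta^\kappa)$. Both tests in Step 4 therefore hold. ■

**Theorem 2.2:** Under Assumption 2.1, Algorithm 2.1 either stops at a solution or reaches a trial that it never abandons. In the latter case, let $X_i$ be the iterate after $i$ cycles of that trial and $\Delta_0$ its initial radius. Then, for some $\bar x\in X^*$,

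$$\|x(X_i)-\bar x\|\le4\Delta_0^{\kappa^i}\qquad(i\ge0). \tag{12}$$

*Proof:* If $X^*$ has an interior point, some trial stops in Step 1. Otherwise, Theorem 2.1 provides a chain to which Lemma 2.5 applies. Its vectors $c_j$ can be taken rational, since the excluded sets are closed and have measure zero. With a small rational $\Delta$ and a rational $X$ within $\Delta$ of $Z$, we obtain a trial that would never be abandoned. Only finitely many trials precede it, and each abandoned trial uses finitely many evaluations. This proves the first assertion.

In any trial that is never abandoned, the radii $\Delta_i=\Delta_0^{\kappa^i}$ satisfy $\Delta_{i+1}\le\Delta_i/2$, and $\|X_{i+1}-X_i\|\le2\Delta_i$. So $x(X_i)$ has a limit $\bar x$ satisfying (12). The definition of a trial gives $\bar x\in\Omega$, and the residual test gives $F(\bar x)=0$. ■

**Remark** The listing of trials removes any need to know a starting point or the ranks. We do not bound the number of abandoned trials, and $\bar x$ may differ from $x^*$. Neither fact affects the asymptotic efficiency.

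## III. Convergence rate and its optimality

The three theorems of this section together prove Theorem 1.1.

**Theorem 3.1:** Under Assumption 2.1, Algorithm 2.1 satisfies

$$\operatorname{eff}\ge\frac{\ln(1+m\upsilon/2)}{W},\qquad W=1+2^{q-2}\left[\binom{n+2-d}{n}+m\binom{n+1-d}{n}\right].$$

For $m=\lceil n/\ln n\rceil$, the right-hand side is $(2^{3-q-d}+o(1))\ln n/n^{2-d}$.

*Proof:* By Lemma 2.4, a cycle uses at most $W$ evaluations, including the one at $x(Y)$. By (12), there is $k_0$ such that $\varepsilon_k\le4\Delta_0^{\kappa^i}$ whenever $k\ge k_0+iW$. This gives the bound. For the stated $m$, we have $\ln\kappa\sim\ln n$ and $W\sim2^{q+d-3}n^{2-d}$. ■

We next show that no method has a better dependence on $n$, even for analytic maps with $p=2$.

Let $n\ge200$, and give the symmetric $n\times n$ matrices the Frobenius inner product. Let $\mathcal Q$ be a subspace of codimension $K\le n^2/100$, and let $B_1,\dots,B_K$ be an orthonormal basis of its orthogonal complement. Call a unit vector $v$ *free* for $\mathcal Q$ if

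$$\alpha(v):=\sum_l\|B_lv\|^2\le\frac n{10},\qquad \beta(v):=\sum_l(v^TB_lv)^2\le\frac12.$$

**Lemma 3.1:** (1) If $v$ is free, there is $A_0\in\mathcal Q$ with $\|A_0\|_F\le1$ and $v^TA_0v\ge1/2$. There is also a subspace $V\perp v$ with $\dim V\ge n/2$ such that every unit $w\in V$ equals $Av$ for some $A\in\mathcal Q$ with $\|A\|_F\le2$.

(2) Every subspace $V$ with $\dim V\ge n/2$ contains a unit vector $w$ such that all unit vectors within $n^{-2}$ of $w$ or of $-w$ are free.

*Proof:* (1) Let $A_0$ be the projection of $vv^T$ onto $\mathcal Q$. Then $v^TA_0v=\|A_0\|_F^2=1-\beta(v)$.

Define $\mathcal M:\mathcal Q\to\mathbb R^n$ by $\mathcal MA=Av$. Its adjoint maps $w$ to the projection of $(wv^T+vw^T)/2$ onto $\mathcal Q$, so

$$\mathcal M\mathcal M^*\succeq\tfrac12I-\sum_lB_lvv^TB_l.$$

The sum is positive semidefinite with trace $\alpha(v)$, so at most $0.4n$ of its eigenvalues exceed $1/4$. Hence $\mathcal M\mathcal M^*$ has at least $0.6n$ eigenvalues that are at least $1/4$. Every unit vector in the span of the corresponding eigenvectors has a preimage of norm at most $2$. Intersecting this span with $v^\perp$ gives $V$.

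(2) Let $r=\dim V$, let $\Pi$ be the orthogonal projector onto $V$, and let $w$ be uniformly distributed on the unit sphere of $V$. Then $\mathbb E\alpha(w)\le K/r\le n/50$. By the fourth moment formula on the sphere and Bessel's inequality,

$$\mathbb E\beta(w)=\sum_l\frac{\langle B_l,\Pi\rangle^2+2\|\Pi B_l\Pi\|_F^2}{r(r+2)}\le\frac{r+2K}{r^2}\le0.09.$$

By Markov's inequality, some $w$ has $\alpha(w)\le3n/50$ and $\beta(w)\le0.27$. Both functions are even, and both have Lipschitz constant at most $4K\le0.04n^2$ on the unit ball. The assertion follows. ■

**Theorem 3.2:** Let $n\ge200$ and $d\in\{0,1\}$. For every method there are a real analytic map $F=(f,0,\dots,0)$ and a point $\bar z\in\Omega$ such that $f(\bar z)=0$, $f(x)\ge\|x-\bar z\|^2/4$ on $\Omega$, and

$$\operatorname{eff}\le600\ln n/n^{2-d}.$$

*Proof:* We construct $f$ while answering the queries of the method. Constants in $O(\cdot)$ depend only on $n$. Divide the queries into blocks of length $N=\lfloor n^{2-d}/100\rfloor$, numbered $j=0,1,\dots$. Choose $\delta_0>0$ sufficiently small in terms of $n$, and put $\delta_{j+1}=\delta_j^{n^4}$.

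For a power series $g=\sum g_\alpha x^\alpha$ let $|g|_*=\sum|g_\alpha|2^{|\alpha|}$. This norm is complete and submultiplicative. On $\bar\Omega$, the function $g$ and its first two derivatives are $O(|g|_*)$.

We maintain a polynomial $f$ that agrees with all answers so far, and a point $z$ with $f(z)=0$ and $\nabla f(z)=0$. Initially $f=\|x\|^2/2$ and $z=0$. At each query $\xi$ in block $j$ we change $f$ and move $z$ once, so that the following hold.

(i) The change in $f$ has norm $O(\delta_j^{1/2})$.

(ii) The length $\sigma'$ of the move lies in $[\delta_j^{2N+2},2\delta_j^3]$ and is at most $1/8$ of the length of the preceding move.

(iii) After the move, $\|z-\xi\|\ge\sigma'/2$.

As long as these properties hold, we have $\|z\|\le\delta_0$ and

$$\nabla^2f=I+O(\delta_0^{1/2})\succeq I/2\quad\text{on }\bar\Omega. \tag{13}$$

Moreover, the moves after a given one have total length at most $\sigma'/7$. So each query $\xi$ of block $j$ and every later position of $z$ satisfy

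$$\|z-\xi\|\ge\sigma'/3\ge\delta_j^{2N+3}. \tag{14}$$

*Start of block $j$.* Write $\delta=\delta_j$. Using the current $z$, define

$$P(x)=\delta\prod_i\frac{\|x-x_i\|^2}{\|z-x_i\|^2},$$

where the product runs over the queries of earlier blocks. This polynomial is kept fixed during the block. Both $P$ and $\nabla P$ vanish at those queries. Each numerator has norm at most $9n\le1/\delta_0$. For $j\ge1$, inequality (14) gives

$$|P|_*\le\delta\prod_{i<j}\delta_i^{-N(4N+7)}\le\delta\,\delta_{j-1}^{-2N(4N+7)}\le\delta^{1/2},$$

because $4N(4N+7)\le n^4$. The final bound also holds for $j=0$.

For a point $y$, let $\mathcal Q(y)$ consist of the symmetric matrices $A$ that satisfy, for each query $x_i$ already answered in the present block,

$$(x_i-y)^TA(x_i-y)=0\quad\text{if }d=0,\qquad A(x_i-y)=0\quad\text{if }d=1.$$

Its codimension is at most $n^2/100$. During the block we also maintain a point $y$ with

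$$z-y=\sigma v,\qquad0<\sigma\le\delta^2,\qquad v\text{ free for }\mathcal Q(y). \tag{15}$$

At the start there are no constraints, and we take $y=z-\delta^2e_1$. By (ii), the point $z$ moves by less than $\delta^2$ within the block. Thus $P(z)=\delta(1+O(\delta))$ throughout.

*One query.* Let $\xi$ be the next query, and let $\mathcal Q'$ be $\mathcal Q(z)$ with the constraint for $\xi$ added. Take $A_0$ and $V$ from Lemma 3.1(1) for $\mathcal Q(y)$ and $v$. Take $w\in V$ from Lemma 3.1(2) for $\mathcal Q'$, with its sign chosen so that $w^T(\xi-z)\le0$. Choose $A\in\mathcal Q(y)$ with $Av=w$ and $\|A\|_F\le2$. For $0\le\theta\le\delta^{1/2}$ put

$$g_\theta(x)=\tfrac12P(x)\,(x-y)^T(\theta A_0-A)(x-y).$$

Adding $g_\theta$ to $f$ preserves all earlier answers. Also $|g_\theta|_*=O(\delta^{1/2})$, so (i) holds and $f+g_\theta$ satisfies (13). Since $v^TAv=v^Tw=0$,

$$g_0(z)=0,\qquad g_\theta(z)\ge\delta\sigma^2\theta/8,\qquad \nabla g_\theta(z)=-\delta\sigma\big(w+O(\delta^{1/2})\big). \tag{16}$$

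Strong convexity gives

$$g_\theta(z)-\|\nabla g_\theta(z)\|^2\le\min_{\bar\Omega}(f+g_\theta)\le g_\theta(z).$$

This minimum is continuous in $\theta$. It is nonpositive at $\theta=0$, and at $\theta=\delta^{1/2}$ it is at least $\delta^{3/2}\sigma^2/8-4\delta^2\sigma^2>0$. Choose $\theta$ for which it is zero.

The minimizer $z'$ lies within $4\|\nabla g_\theta(z)\|$ of $z$, so it is interior and $\nabla(f+g_\theta)(z')=0$. By (13) and (16),

$$z'-z=\delta\sigma\big(w+O(\delta_0^{1/2})\big).$$

Its length $\sigma'$ lies in $[\delta\sigma/2,2\delta\sigma]$. Since $\sigma$ starts at $\delta^2$ and $2\delta_{j+1}^3\le\delta_j^{2N+2}/8$, this proves (ii). Its direction is within $n^{-2}$ of $w$, and is therefore free for $\mathcal Q'$. Finally,

$$\|z'-\xi\|\ge w^T(z'-\xi)\ge w^T(z'-z)\ge\sigma'/2,$$

which is (iii). Replace $(f,y,z)$ by $(f+g_\theta,z,z')$, and answer the query with the new $f$. Then (15) holds again.

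*The limit.* By (i), the polynomials converge in $|\cdot|_*$ to an analytic function $f$ that reproduces every answer. By (ii), the points $z$ converge to a point $\bar z$ with $f(\bar z)=0$ and $\nabla f(\bar z)=0$. Relation (13) gives $f(x)\ge\|x-\bar z\|^2/4$. By (14),

$$\ln(1/\varepsilon_k)\le(2N+3)\,n^{4k/N}\ln(1/\delta_0).$$

Hence $\operatorname{eff}\le4\ln n/N$. Since $N\ge n^{2-d}/150$, the theorem follows. ■

An error bound of order $2$ implies one of every order $p\ge2$. So Theorem 3.2 applies to all the classes in Theorem 1.1(1). It remains to show that the condition $s>p$ is necessary.

**Theorem 3.3:** Let $1<s\le p$. For every method there is $F\in\mathcal F(n,p,s)$ with $\varepsilon_k\ge8^{-k}$ for all $k$.

*Proof:* Take a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $0$ for $\|x\|\le1/2$ and $1$ for $\|x\|\ge1$. Put $\rho_k=8^{-k}$ and $z_0=0$. When the method queries $x_k$, choose $z_k=z_{k-1}\pm2\rho_ke_1$ so that $\|x_k-z_k\|\ge2\rho_k$. Define

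$$f(x)=\sum_{k\ge1}\rho_k^s\,\chi\Big(\frac{x-z_k}{\rho_k}\Big),\qquad F=(f,0,\dots,0).$$

The closed ball $D_k$ with centre $z_k$ and radius $\rho_k$ lies in the open ball with centre $z_{k-1}$ and radius $\rho_{k-1}/2$. Near $x_k$, every term with index $i\ge k$ therefore equals the constant $\rho_i^s$. So the answer at $x_k$ does not depend on later choices, and the construction is consistent.

Write $s=r+\upsilon$ as in Section I. The series and its derivatives up to order $r$ converge uniformly. The derivatives of order $r$ of its terms have disjoint supports and a common Hölder constant of order $\upsilon$. Hence $f\in C^{r,\upsilon}$.

Let $z$ be the common point of the balls $D_k$. Then $f(z)=0$. For $x\in\Omega\setminus\{z\}$, let $k$ be the first index with $x\notin D_k$. Then $\|x-z\|\le16\rho_k$ and $f(x)\ge\rho_k^s\ge16^{-s}\|x-z\|^s$. So $X^*=\{z\}$ and (2) holds. Finally, $\|x_k-z\|\ge\rho_k$. ■

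## IV. Examples

The following examples are computed exactly. No numerical experiments are reported.

**Example 4.1.** Let $F=(x_1-x_2^2,\ x_1x_2)$, for which $p=3$. With $I_0=\{1\}$ and $c=(0,1)$, the first step gives

$$G_1(x_1,x_2,\mu)=(\mu+x_2,\ \ x_1-2\mu x_2,\ \ x_1-x_2^2).$$

Its Jacobian at the origin has rank two. With $I_1=\{1,2\}$, $c=(0,0,1)$ and new multipliers $\nu_1,\nu_2$, the second step gives

$$\Psi=(\nu_2+1,\ \ \nu_1-2\mu\nu_2-2x_2,\ \ \nu_1-2\nu_2x_2,\ \ \mu+x_2,\ \ x_1-2\mu x_2).$$

The lift has $\nu_2=-1$ and all other entries zero. The Jacobian there is nonsingular.

**Example 4.2.** Let $F=(x_1^q,\dots,x_n^q)$. The origin has multiplicity $q^n$ and depth $n(q-1)$, while $p=q$. For generic $c_j$, the components of $G_j$ are nonzero multiples of $x_i^{q-j}$. Exactly $q-1$ steps are needed, so the count in Theorem 2.1 is sharp for this deflation.

**Example 4.3.** Let $F=(\|x\|^2,0,\dots,0)$. One Lagrangian step gives a nonsingular linear system. The classical step instead appends to a system $G$ the equations $G'(x)v=0$ and affine equations that determine $v$ within the kernel. This lowers the corank by at most the number of nonaffine equations of $G$, and at most doubles that number. It therefore needs at least $\log_2(n+1)$ steps here. So Theorem 2.1 fails for the classical deflation.

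**Example 4.4.** Let $F=(x_1^2-x_2^{2M},0)$ with an integer $M\ge2$. Factoring the first component shows that (2) holds with $p=2$. At the origin, one step gives a multiple of $(x_1,-Mx_2^{2M-1})$, which is still singular. Thus the passage to a nearby solution in Theorem 2.1(2) cannot simply be omitted from the construction.

## V. Conclusions

For $p\ge2$, a local error bound of order $p$ guarantees that superlinear convergence is attainable exactly when the smoothness exceeds $p$. In that range, $\lfloor p\rfloor-1$ Lagrangian deflations remove the singularity, and the optimal deterministic efficiency has the same dependence on the dimension for every fixed $p$: it is $\Theta(\ln n/n^2)$ with function values and $\Theta(\ln n/n)$ with Jacobians.

These results are asymptotic and assume exact arithmetic. The nested differences would require increasing precision in practice. Our upper and lower bounds differ by a factor exponential in $p$, and the true dependence of the constant on $p$ remains open.
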